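\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{sketchproof}{\begin{proof}[Sketch of proof]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal Error Bounds for Kernel Regression under Non-Gaussian Noise:\\ A Threshold at Four Moments}
\author{Claude}
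\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a kernel, a set of inputs and a class of noise distributions, what is the smallest error bound that any estimate can certify with confidence $1-\delta$? For Gaussian noise, the answer is the difficulty of the hardest test between two functions, which is measured by a modulus of continuity. We determine for which noise tails this remains true. A generally non-convex modulus gives the optimal bound for every kernel, design and confidence level if and only if the noise has more than four moments. The characterization holds up to constant factors in the bound and in $\ln(1/\delta)$, and it involves no dimension, information gain or sample size. It is attained by an explicit estimate that combines $\mathrm{poly}(1/\delta)$ linear estimates. With four moments or fewer, the optimal bound can be polynomial in $1/\delta$ while the modulus is logarithmic. For variance-bounded noise, we show that the characterization nevertheless holds if all but $O(\ln(1/\delta))$ inputs have leverage below a universal constant. Both upper bounds extend to bounds that are uniform in input and time.
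\end{abstract}

\section{Introduction}

When kernel regression is used in safe control or safe optimization, the error bound decides which actions are admissible, so any slack in the bound costs performance. For noise that satisfies a deterministic constraint, optimal bounds are available \citep{lahr}. For random noise, most work analyzes one estimate, kernel ridge regression (KRR), under sub-Gaussian tails \citep{srinivas,abbasi,fiedler}.

\citet{teutsch} recently derived bounds for KRR that are tailored to the noise class. They treat arbitrary deterministic inputs and cover sub-Gaussian, bounded, sub-exponential and variance-bounded noise. For heavy tails, they point out two shortcomings. Their Chebyshev-based bound grows polynomially in $1/\delta$ and in the covering number of the domain. Their alternative, which truncates the outputs as in \citet{chowdhury}, loses a power of the sample size and depends on moments of the outputs rather than of the noise. Since they assess tightness by numerical comparison, it remains open how small an error bound can be for a given noise class and a given design.

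For Gaussian noise, \citet{donoho} answered this question: the optimal bound is set by the hardest pair of functions, and a linear estimate nearly attains it. The argument rests on convex duality. Under heavy tails, the set of functions that are hard to distinguish from zero is not convex, and linear estimates fail even for constant functions \citep{catoni}. Nor can an arbitrary design be split into equally informative blocks, as median-of-means methods require.

\paragraph{Contributions}
We associate with each tail class a modulus of continuity $\omega_t(x,s)$, which bounds the error of every estimate from below when $s$ is of order $\ln(1/\delta)$. We then prove the following.
\begin{itemize}
\item[(a)] With $q>4$ moments, an explicit estimate attains the modulus for every kernel and design (Theorem~\ref{thm:upper}). This covers polynomial, log-normal and Weibull tails as well as all lighter ones.
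\item[(b)] With $q\le4$ moments, no estimate attains it in general (Theorem~\ref{thm:failure}). Together, (a) and (b) classify the tails for which the modulus gives the optimal bound (Corollary~\ref{cor:threshold}).
\item[(c)] With bounded variance alone, the modulus is attained once the number of inputs of high leverage is added to $\ln(1/\delta)$ (Theorem~\ref{thm:variance}).
\end{itemize}
The resulting uniform bounds use only noise statistics, and the covering number enters them only through its logarithm in the argument $s$ (Corollary~\ref{cor:uniform}).

\paragraph{Outline}
Section~\ref{sec:setup} defines the optimal error bound and the modulus. Section~\ref{sec:main} states the results, and Section~\ref{sec:discuss} relates them to earlier work. Section~\ref{sec:examples} evaluates the modulus in examples, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

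\paragraph{Notation}
We write $\N_t\doteq\{1,\dots,t\}$ and $k_x\doteq k(\cdot,x)$. The norm of a function is always its RKHS norm. The entrywise product is $\odot$, the variance is $\V$, and the relative entropy is $\KL$. A constant is \emph{universal} if it depends on nothing.

\section{Problem Setup}\label{sec:setup}

We use the model of \citet{teutsch}. An unknown function $f:\X\to\R$ on a compact set $\X\subset\R^{n_x}$ is evaluated at deterministic inputs, which need not be distinct:
\begin{equation}\label{eq:model}
 y_i=f(x_i)+M_i,\qquad i\in\N_t .
\end{equation}

\begin{assumption}\label{asm:model}
The function $f$ belongs to the reproducing kernel Hilbert space (RKHS) $\Hk$ of a known kernel $k$, and $\norm f\le B$ for a known $B>0$. The random variables $M_i$ are independent with mean zero.
\end{assumption}

This assumption is in force throughout. With the Gramian $\mathbf K_t$ and $\mathbf k_t(x)\doteq[k(x_i,x)]_{i\in\N_t}$, the posterior variance of Gaussian process regression is
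\begin{equation}\label{eq:postvar}
 \sigma_t^2(x)\doteq k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\varrho^2\mathbf I_t)^{-1}\mathbf k_t(x)
 =\min_{\vh\in\R^t}\Big\lVert k_x-\sum_ih_ik_{x_i}\Big\rVert^2+\varrho^2\norm{\vh}_2^2 .
\end{equation}

For a class $\mathcal N$ of noise distributions, the \emph{optimal error bound} at $x$ is
\begin{equation}\label{eq:optimal}
 \eta_t^*(x,\delta)\doteq\inf\Big\{r\ge0:\ \exists\,\hat\mu\ \text{ with }\sup_{\norm f\le B,\ M_i\in\mathcal N}\Prob\big[|f(x)-\hat\mu|>r\big]\le\delta\Big\}.
\end{equation}
Here $\hat\mu$ ranges over all, possibly randomized, functions of $y_1,\dots,y_t$. Our upper bounds allow the $M_i$ to have different distributions. Our lower bounds use i.i.d.\ noise with a known symmetric distribution. Hence all results also hold if \eqref{eq:optimal} is restricted to i.i.d.\ noise.

A \emph{uniform error bound} for estimates $\hat\mu_t(x)$ is a sequence of deterministic functions $\eta_t$ such that
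\begin{equation}\label{eq:uniform}
 \Prob\big[\forall x\in\X,\ t\in\N:\ |f(x)-\hat\mu_t(x)|\le\eta_t(x)\big]\ge1-\delta
\end{equation}
for all admissible $f$ and noise. Necessarily $\eta_t(x)\ge\eta_t^*(x,\delta)$. The next assumption is needed only for \eqref{eq:uniform}.

\begin{assumption}\label{asm:hoelder}
There are $L\ge0$ and $p\in(0,1]$ with $|k(x,x')-k(x,x'')|\le L\norm{x'-x''}_2^p$ on $\X$.
\end{assumption}

\subsection{Classes of Random Variables}

A \emph{tail function} is a nondecreasing $\tau:[1,\infty)\to[0,\infty]$ with $\tau(1)=0$ and $\tau(u)\ge2\ln u$. For a scale $\sigma_M>0$, the class $\mathcal T(\tau,\sigma_M)$ consists of the zero-mean $M$ with
\[
 \Prob\big[|M|\ge\sigma_Mu\big]\le e^{-\tau(u)}\qquad\text{for all }u\ge1 .
\]
We define a cost $\psi$ and the \emph{modulus} $\omega_t$ by
\begin{equation}\label{eq:modulus}
 \psi(u)\doteq\begin{cases}u^2,&|u|\le1,\\ 1+\tau(|u|),&|u|>1,\end{cases}
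 \qquad
 \omega_t(x,s)\doteq\sup\Big\{g(x):\ \norm g\le B,\ \sum_{i=1}^t\psi\Big(\frac{g(x_i)}{\sigma_M}\Big)\le s\Big\}.
\end{equation}

Table~\ref{tab:classes} lists examples. Up to universal factors in $\sigma_M$, its second and third rows agree with the usual one-parameter classes defined through moment generating functions \citep[Propositions~2.5.2 and~2.7.1]{vershynin}. The last row contains every zero-mean $M$ with $\E|M|^q\le\sigma_M^q$. We write $\mathcal L^2(\sigma_M^2)$ for the zero-mean variables with variance at most $\sigma_M^2$, and use $\tau(u)=2\ln u$ for this class.

\begin{table}[t]
\centering
\caption{Tail functions and costs. The cost is convex only in the first three rows.}
\label{tab:classes}
\smallskip
\begin{tabular}{lll}
\toprule
Noise class & $\tau(u)$ for $u>1$ & $\psi(u)$ for $|u|>1$\\
\midrule
Bounded & $\infty$ & $\infty$\\
Sub-Gaussian & $u^2-1$ & $u^2$\\
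Sub-exponential & $2(u-1)$ & $2|u|-1$\\
Weibull, $0<\alpha<1$ & $2(u^\alpha-1)/\alpha$ & $1+2(|u|^\alpha-1)/\alpha$\\
Log-normal, $\alpha>0$ & $2\ln u+\alpha\ln^2u$ & $1+2\ln|u|+\alpha\ln^2|u|$\\
Polynomial, $q\ge2$ & $q\ln u$ & $1+q\ln|u|$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}

We start with the lower bound, which holds for every tail function.

\begin{lemma}\label{lem:lower}
For the class $\mathcal T(\tau,\sigma_M)$, every kernel and design, every $x\in\X$ and every $\delta\in(0,1/5)$,
\begin{equation}\label{eq:lower}
 \eta_t^*(x,\delta)\ge\frac1{16}\,\omega_t\Big(x,\frac14\ln\frac1{5\delta}\Big).
\end{equation}
If $\tau(u)=q\ln u$, this also holds for the smaller class with $\E|M|^q\le\sigma_M^q$.
\end{lemma}
\begin{sketchproof}
One distribution in the class has Hellinger affinity at least $e^{-2\psi(u)}$ with its shift by $\sigma_Mu/8$, for all $u$. A two-point argument then applies; see Appendix~\ref{app:lower}.
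\end{sketchproof}

Our main result is a matching upper bound.

\begin{theorem}[Optimal error bounds]\label{thm:upper}
Let $M_i\in\mathcal T(\tau,\sigma_M)$, where $\tau(u)\ge q\ln u$ for all $u\ge1$ and some $q>4$. For every kernel and design, every $x\in\X$ and every $\delta\in(0,1)$, the estimate $\hat\mu$ defined in \eqref{eq:estimate} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
 |f(x)-\hat\mu|\le2400\,\bar r\le2400\,\omega_t\Big(x,\frac{6q}{q-4}\ln\frac4\delta\Big).
\end{equation}
The number $\bar r$ does not depend on the outputs. Both $\bar r$ and $\hat\mu$ are obtained from at most $\frac43(4/\delta)^{4/(q-4)}$ second-order cone programs in $O(t)$ variables and a recursion on a tree with at most $\frac43(4/\delta)^{12/(q-4)}$ nodes.
\end{theorem}
\begin{sketchproof}
Let $\sigma_M=1$. A node of the tree is a vector $\va$ of suspected noise magnitudes. It carries a linear estimate that discounts the $i$-th output according to $a_i$. If this estimate is inaccurate, the noise must contain one of an explicit list of further outlier patterns, and these patterns define the children. The lists are short: a node can be described by $2\ell$ nats, where $\ell=\sum_i\ln a_i$.

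To decide whether $f(x)$ lies above or below a level, both hypotheses descend the tree together. At each node, the hypothesis that disagrees with the linear estimate has to claim further outliers. On reaching $\va$, the two have jointly claimed outliers of log-probability at most $-q\ell$. Each can excuse $2\ell$ of this by a union bound over the tree. Since $q>2+2$, one of them is refuted once $\sum_i\tau(a_i)$ is of order $\ln(1/\delta)$. See Appendix~\ref{app:upper}.
\end{sketchproof}

The union bound is thus paid twice. The next result shows that every method has to pay it twice.

\begin{theorem}[Failure at four moments]\label{thm:failure}
Let $D\in\N$, and suppose that $\tau(A)\le(4+1/D)\ln A$ for arbitrarily large $A$. Then, for arbitrarily small $\delta$, there are a design for the linear kernel, a bound $B$ and a point $x$ such that, for the class $\mathcal T(\tau,1)$,
\[
 \eta_t^*(x,\delta)\ge\frac13\,\delta^{-1/(14D)}
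 \qquad\text{and}\qquad
 \omega_t\Big(x,\frac D4\ln\frac1\delta\Big)\le\frac D2\ln\frac1\delta .
\]
The noise in the lower bound satisfies $\E|M|^{4+1/D}=1$.
\end{theorem}
\begin{sketchproof}
The outputs are noisy measurements of a flow on a tree. Adding a flow of size $A$ along one path changes $2D$ outputs by $A$, which is easy to detect if the path is known. Now let one hypothesis place outliers at the odd levels of a random path, and the other at the even levels. Each hypothesis gains two levels of freedom in the location of every outlier. At four moments, this cancels the improbability of the outlier. See Appendix~\ref{app:failure}.
\end{sketchproof}

\begin{corollary}[Threshold]\label{cor:threshold}
For a tail function $\tau$, the following are equivalent.
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on $\tau$, such that for the classes $\mathcal T(\tau,\sigma_M)$, all kernels, designs, $B$ and $x$, and all $\delta\le1/10$,
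\[
 C^{-1}\omega_t\big(x,C^{-1}\ln(1/\delta)\big)\le\eta_t^*(x,\delta)\le C\,\omega_t\big(x,C\ln(1/\delta)\big).
\]
\item[(ii)] $\liminf_{u\to\infty}\tau(u)/\ln u>4$.
\end{itemize}
\end{corollary}
\begin{proof}
If (ii) fails, Theorem~\ref{thm:failure} applies for every $D$, and $D\ge4C$ contradicts (i). If (ii) holds, there are $q>4$ and $u_0\ge1$ with $\tau(u)\ge q\ln u$ for $u\ge u_0$. Put $\tau'(1)=0$ and $\tau'(u)=\tau(u_0u)$ for $u>1$. Then $\mathcal T(\tau,\sigma_M)\subseteq\mathcal T(\tau',u_0\sigma_M)$, and Theorem~\ref{thm:upper} applies to the larger class. Since $\tau'\ge\tau$, a function $g$ that is feasible for its modulus yields the feasible function $g/u_0$ in \eqref{eq:modulus}. Its modulus is therefore at most $u_0\omega_t$. Lemma~\ref{lem:lower} gives the other inequality.
\end{proof}

For $\tau(u)=q\ln u$ with $4<q\le5$, we may take $D=\lfloor1/(q-4)\rfloor$ in Theorem~\ref{thm:failure}. Hence the factor $6q/(q-4)$ in \eqref{eq:upper} has the optimal order as $q\downarrow4$.

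\subsection{Variance-bounded Noise}

Theorem~\ref{thm:failure} applies to $\mathcal L^2(\sigma_M^2)$, so this class needs a condition on the design. A constant amount of redundancy is enough. With $\varrho=\sigma_M/B$, the \emph{leverage} of the $i$-th input is
\[
 \kappa_i\doteq\sigma_t^2(x_i)/\varrho^2=\big[\mathbf K_t(\mathbf K_t+\varrho^2\mathbf I_t)^{-1}\big]_{ii}\in[0,1).
\]

\begin{theorem}\label{thm:variance}
There are universal constants $c_0,C_0>0$ with the following property. Let $N_t$ be the number of $i\in\N_t$ with $\kappa_i>c_0$. For the class $\mathcal L^2(\sigma_M^2)$, every kernel and design, every $x\in\X$ and every $\delta\in(0,1)$, some randomized estimate $\hat\mu$ satisfies, with probability at least $1-\delta$,
\[
 |f(x)-\hat\mu|\le4\,\omega_t\big(x,\,C_0(\ln(4/\delta)+N_t)\big).
\]
\end{theorem}
\begin{sketchproof}
Otherwise, for some prior, the difference $g$ of two posterior samples has a large value $g(x)$ with probability at least $\delta/4$. We tilt the distribution of $g$ on this event so that the covariance matrix of $(g(x_i))_i$ is dominated by the diagonal matrix with entries of order $1+\E g(x_i)^2$. At an input of low leverage, $g(x_i)$ is nearly an average of many values, so its variance is small. It follows that the mean of $g/2$ is feasible in \eqref{eq:modulus}, which is a contradiction. See Appendix~\ref{app:variance}.
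\end{sketchproof}

The threshold $c_0$ does not shrink with $\delta$, $t$ or the dimension. By Lemma~\ref{lem:lower}, the modulus gives the optimal bound whenever $N_t=O(\ln(1/\delta))$.

\subsection{Uniform Error Bounds}

We pass to uniform bounds by discretization, as in \citet{srinivas}, \citet{lederer} and \citet{teutsch}. Let $Z(\zeta,\X)$ be the $\zeta$-covering number of $\X$. Choose $\zeta_t>0$ and $\pi_t>0$ with $\sum_t\pi_t^{-1}=1$, and put
\[
 \beta_t\doteq\ln\big(4\pi_tZ(\zeta_t,\X)/\delta\big),\qquad \Delta_t\doteq B\sqrt{2L}\,\zeta_t^{p/2}.
\]

\begin{corollary}\label{cor:uniform}
Under Assumption~\ref{asm:hoelder}, there are estimates that satisfy \eqref{eq:uniform} with
\begin{itemize}
\item[(a)] $\eta_t(x)=2400\,\omega_t\big(x,6q\beta_t/(q-4)\big)+2401\Delta_t$ in the setting of Theorem~\ref{thm:upper};
\item[(b)] $\eta_t(x)=4\,\omega_t\big(x,C_0(\beta_t+N_t)\big)+5\Delta_t$ in the setting of Theorem~\ref{thm:variance}.
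\end{itemize}
\end{corollary}
\begin{proof}
Apply the respective theorem at each point of a minimal $\zeta_t$-cover, with $\delta/(\pi_tZ(\zeta_t,\X))$ in place of $\delta$, and take a union bound. Let $\hat\mu_t(x)$ be the estimate at a nearest point $x'$ of the cover. Since $\norm{k_x-k_{x'}}^2\le2L\zeta_t^p$, every $g$ with $\norm g\le B$ satisfies $|g(x)-g(x')|\le\Delta_t$. Thus $|f(x)-f(x')|\le\Delta_t$ and $\omega_t(x',s)\le\omega_t(x,s)+\Delta_t$.
\end{proof}

If $k(x,x)=1$ on $\X$, a multiple of $k_x$ shows that $\omega_t(x,1)\ge\min\{B,\sigma_M/\sqrt t\}$. A polynomially small $\zeta_t$ then absorbs $\Delta_t$ into the first term. With $\pi_t=\pi^2t^2/6$, this gives $\beta_t=\ln(1/\delta)+O(\ln(2t))$, where the constant depends on $\X$, $L$, $p$ and $B/\sigma_M$. Every uniform bound for every estimate is at least the right-hand side of \eqref{eq:lower}. Up to constants, the bound in (a) therefore exceeds any competitor, at each $x$ and $t$, only through the added $\ln t$ in the argument of the modulus.

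\subsection{Remarks}

If $\psi$ is convex, then $\omega_t(x,Cs)\le C\omega_t(x,s)$ for $C\ge1$, and Corollary~\ref{cor:threshold} determines $\eta_t^*$ within a constant factor. For polynomial tails, $\omega_t$ can grow exponentially in $s$. The inner constant then matters, and it amounts to replacing $\delta$ by a fixed power of $\delta$.

Our numerical constants are large and have not been optimized. We do not claim an improvement over existing bounds at the sample sizes of typical control experiments. The estimate in Theorem~\ref{thm:variance} comes from a minimax theorem, and we give no algorithm for it.

\section{Discussion and Related Work}\label{sec:discuss}

\paragraph{General Remarks}
Moduli of continuity as a description of minimax errors go back to \citet{donoholiu} and \citet{donoho}. \citet{jn09} and \citet{polyanskiy} extended the theory to further observation models in which the two-point problem is convex. \citet{compton} show that two-point rates can fail for non-convex location families. There the obstruction is an unknown noise distribution, whereas in Theorem~\ref{thm:failure} the distribution is known and the obstruction comes from the design. Like \citet{teutsch}, we assume deterministic inputs. Adaptive inputs carry an additional price even for Gaussian noise \citep{lattimore,hu}.

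\paragraph{Bounded/Sub-Gaussian Noise}
Linear estimates are nearly optimal for Gaussian and sub-Gaussian noise \citep{donoho,jn16}. They are also nearly optimal for log-concave noise under a risk that takes the supremum over $f$ inside the expectation \citep{foucart}. The three convex rows of Table~\ref{tab:classes} can be treated by such duality arguments, and we claim little novelty for them.

\paragraph{Beyond Sub-Gaussian Noise}
For variance-bounded noise, the scaling factor in \citet[Theorem~3.2(d)]{teutsch} is $\sqrt{2\pi_tZ(\zeta_t,\X)/\delta}$. Their truncation bound (Proposition~3.5) has a factor $t^{1/(2q)}$ under $q$ output moments. Section~\ref{sec:examples} shows that Corollary~\ref{cor:uniform} needs only $O(\sqrt{\ln(t/\delta)})$ on space-filling designs.

Optimal bounds are known for a single location parameter. \citet{catoni} obtained sub-Gaussian deviations under bounded variance. \citet{vanparys} showed that the best error exponent over a moment class equals the two-point Hellinger exponent, which is $\frac12\ln(1+u^2)$ at margin $u$ for unit variance. This is the one-dimensional form of our cost $\psi$. For regression, robust methods mostly concern random designs and global losses \citep{hsu,lugosi,li}. \citet{camilleri} obtain robust pointwise estimates in an RKHS when the inputs are sampled independently from a known distribution. We know of no earlier dimension-free characterization for arbitrary fixed designs under heavy tails, and no earlier appearance of the threshold in Corollary~\ref{cor:threshold}.

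\paragraph{Proof Techniques}
The tree follows the idea of the container method \citep{balogh,saxton}. Our ``crowded'' sets adapt a covering argument for weighted sums from work on a problem of Talagrand \citep{talagrand,frankston}. The norm in \eqref{eq:program} is the interpolation norm used by \citet{montgomery} for Rademacher sums. Selecting among candidates by tests is classical; see \citet{lugosi} for a heavy-tailed version. The factors $1+\lambda u+du^2$ in Appendix~\ref{app:variance} follow \citet{catoni}, and Lemma~\ref{lem:localize} is a heavy-tailed relative of the low-entropy decompositions of \citet{eldan}.

\section{Analytical Examples}\label{sec:examples}

\subsection{A Repeated Input}
Let $x_1=\dots=x_t=x$, $k(x,x)=1$ and $\tau(u)=q\ln u$. Then
\[
 \omega_t(x,s)=\min\{B,\sigma_M\sqrt{s/t}\}\ \text{ for }s\le t,\qquad
 \omega_t(x,s)=\min\{B,\sigma_Me^{(s/t-1)/q}\}\ \text{ for }s>t .
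\]
The optimal bound is Gaussian until $\ln(1/\delta)$ is of order $t$. It then grows as a power of $\delta^{-1/t}$ until it reaches the prior bound $B$.

\subsection{Redundant Designs}
Let $\varrho=\sigma_M/B$ and $\mathbf H\doteq\mathbf K_t(\mathbf K_t+\varrho^2\mathbf I_t)^{-1}$. Suppose that all principal submatrices of $\mathbf H$ of size at most $s$ have spectral norm at most $1-\gamma$, where $\gamma\in(0,1]$. Then, for every tail function,
\begin{equation}\label{eq:gaussianlike}
 \omega_t(x,s)\le\sqrt{(1+s)/\gamma}\;B\sigma_t(x).
\end{equation}
To see this, let $g$ be feasible, and put $G=\norm g^2/B^2+\sum_ig(x_i)^2/\sigma_M^2$. The Cauchy--Schwarz inequality and \eqref{eq:postvar} give $g(x)^2\le B^2\sigma_t^2(x)G$. The same argument gives $(\sum_ie_ig(x_i))^2\le\sigma_M^2G\,\mathbf e^\top\mathbf H\mathbf e$ for $\mathbf e\in\R^t$. At most $s$ indices have $|g(x_i)|>\sigma_M$, so they contribute at most $(1-\gamma)G$ to $G$. Hence $G\le1+s+(1-\gamma)G$, which proves \eqref{eq:gaussianlike}.

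If every input has $n$ inputs within distance $\zeta$, averaging over them in \eqref{eq:postvar} gives $\kappa_i\le1/n+2L\zeta^p/\varrho^2$. Suppose that $n$ is at least of order $t\zeta^{n_x}$ for $\zeta=t^{-1/(p+n_x)}$, as for space-filling designs. Then the leverages decay polynomially in $t$. For fixed $\delta$ and large $t$, we obtain $N_t=0$ and may take $\gamma=1/2$ at $s=C_0\beta_t$. If $k(x,x)=1$, Corollary~\ref{cor:uniform}(b) then yields
\[
 \eta_t(x)=O\big(\sqrt{\ln(t/\delta)}\big)\,B\sigma_t(x)
\]
under bounded variance alone.

Small leverage is not needed for \eqref{eq:gaussianlike}. Let $\mathbf W$ be a Sylvester--Hadamard matrix and $\mathbf K_t=\frac12(\mathbf I_t+\mathbf W/\sqrt t)$, a projection of rank $t/2$. Then $\mathbf H\preceq\mathbf K_t$, and $\gamma=1/4$ is admissible for $s\le\sqrt t/2$. With more than four moments, Theorem~\ref{thm:upper} therefore gives bounds of Gaussian form, although there are only two observations per parameter.

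\section{Conclusions}\label{sec:conclusion}

One modulus describes the optimal error bound of kernel regression on all designs exactly when the noise has more than four moments. Under bounded variance, it does so on designs with few inputs of high leverage. Three questions remain open: practical constants, an efficient estimate for Theorem~\ref{thm:variance}, and a formula for the optimal bound on arbitrary designs at or below four moments.

\appendix
\section{Proofs}\label{app:proofs}

After dividing the outputs, $f$ and $B$ by $\sigma_M$, we may assume $\sigma_M=1$. We also assume $k(x,x)>0$, since otherwise $f(x)=0$. We use four standard facts.
\begin{itemize}
\item \emph{Le Cam's inequality.} The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12(\int\sqrt{dP\,dP'})^2$. The affinity $\int\sqrt{dP\,dP'}$ is jointly concave and multiplicative over products.
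\item \emph{Bernstein's inequality.} Consider a sum of independent zero-mean variables that are bounded by $b$ and have total variance at most $v$. Its absolute value exceeds $\sqrt{2vs}+\frac23bs$ with probability at most $2e^{-s}$.
\item \emph{Gibbs' principle.} On a finite set, $\max_Q\{\E_Q\Phi-\KL(Q\|P)\}=\ln\E_Pe^\Phi$, and the unique maximizer is $Q\propto e^\Phi P$.
\item \emph{The minimax theorem} \citep{fan}. Let $F(u,v)$ be affine in each argument on a product of convex sets. If the first set is compact and $F$ is continuous in $u$, then $\min_u\sup_vF=\sup_v\min_uF$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
Let $U$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $J$ be an independent symmetric integer variable with $\Prob[J=n]=\frac18e^{-2\tau(n)}$ for $n\ge1$. Since $e^{-2\tau(n)}\le n^{-4}$, we have $\Prob[J=0]\ge0.72$. Put $M=(U+J)/4$, so that $|M|\le\frac12\max\{|J|,1\}$. For $u\ge1$,
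\[
 \Prob[|M|\ge u]\le\Prob[|J|\ge u]\le\tfrac14e^{-\tau(u)}\sum_{n\ge1}n^{-2}\le e^{-\tau(u)} .
\]
If $\tau(u)=q\ln u$, then also $\E|M|^q\le2^{-q}(1+\frac14\sum_nn^{-q})\le1$.

Let $\alpha_U(d)$ and $\alpha(d)$ be the affinities of $U$ and of $U+J$ with their shifts by $d$. The derivative of the root density of $U$ has squared $L^2$ norm $\pi^2/4$. Hence, for $|d|\le1/2$,
\[
 \alpha(d)\ge\alpha_U(d)\ge1-\pi^2d^2/8\ge\max\{e^{-2d^2},0.69\}.
\]
For $|d|>1/2$, let $n$ be an integer nearest to $|d|$, so that $1\le n\le2|d|$. Keeping one mixture component of each density gives
\[
 \alpha(d)\ge\sqrt{\Prob[J=0]\,\Prob[J=n]}\;\alpha_U(|d|-n)\ge0.2\,e^{-\tau(2|d|)} .
\]
In both cases $\alpha(d)\ge e^{-2\psi(2d)}$.

Let $s=\frac14\ln\frac1{5\delta}$, and let $g$ be feasible in \eqref{eq:modulus} with $g(x)>0$. With i.i.d.\ copies of $M$ as noise, the output distributions under $f=\pm g/16$ have affinity $\prod_i\alpha(g(x_i)/2)\ge e^{-2s}$. Every test between them has total error at least $\frac12e^{-4s}>2\delta$. If an estimate had an error bound smaller than $g(x)/16$, its sign would be a test with total error at most $2\delta$.
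\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $\beta\doteq\ln(4/\delta)$ and $s\doteq2q\beta/(q-4)\ge2\beta$. For $\va\in[1,\infty)^t$, define
\[
 c(\va)\doteq\sum_i\tau(a_i),\qquad \ell(\va)\doteq\sum_i\ln a_i\le c(\va)/q .
\]

\paragraph{Linear estimates}
Consider the norm
\[
 \norm{\mathbf v}_{(s)}\doteq\max\{\mathbf v^\top\mathbf z:\norm{\mathbf z}_\infty\le1,\ \norm{\mathbf z}_2^2\le s\}
 =\min_{\mathbf v'+\mathbf v''=\mathbf v}\norm{\mathbf v'}_1+\sqrt s\,\norm{\mathbf v''}_2 .
\]
For each $\va$, fix a minimizer $\vh$ of the second-order cone program
\begin{equation}\label{eq:program}
 r(\va)\doteq\min_{\vh\in\R^t}\ B\Big\lVert k_x-\sum_ih_ik_{x_i}\Big\rVert+\norm{\va\odot\vh}_{(s)} .
\end{equation}
The value is positive because $k(x,x)>0$. Suppressing the dependence on $\va$ in $h_i$, $v_i$, $w_i$ and $W$, put
\[
 \mu(\va)\doteq\sum_ih_iy_i,\qquad v_i\doteq\frac{s\,a_i|h_i|}{r(\va)},\qquad w_i\doteq\min\{v_i,1\},\qquad W(\theta)\doteq\sum_{i:\,v_i\ge\theta}w_i^2 .
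\]

\paragraph{The tree}
For an integer $j\ge5$, call a nonempty set $S\subseteq\{i:v_i>0\}$ \emph{$j$-crowded} if $8^j|S|>W(\min_{i\in S}v_i)$. The root of the tree is $\mathbf 1=(1,\dots,1)$. A node $\va$ is \emph{internal} if $c(\va)\le s$ and \emph{terminal} otherwise. Terminal nodes have no successors. An internal node has one \emph{successor} $\vb$ for each $j\ge5$ and each $j$-crowded $S$, given by
\[
 b_i=4^ja_i/w_i\quad(i\in S),\qquad b_i=a_i\quad(i\notin S).
\]
Nodes reached by different paths are regarded as distinct. The successors with $c(\vb)\le3s$ are called \emph{children}, and the estimate uses only these. Nothing in the tree depends on the outputs.

\paragraph{The estimate}
For a set $U$ of internal nodes, define values $V_U\in[0,\infty]$ by backward recursion. At terminal nodes, $V_U=0$. At an internal node, $V_U(\va)$ is the largest of
\begin{equation}\label{eq:game}
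 0,\qquad
 \max_{\vb}\big[V_U(\vb)-2\ell(\vb)+2\ell(\va)\big],\qquad
 \min_{\vb}\big[V_U(\vb)-2\ell(\vb)+2\ell(\va)+c(\vb)-c(\va)\big],
\end{equation}
where the third entry is present only if $\va\in U$. Here $\vb$ ranges over the children of $\va$, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Let $U(z)$ be the set of internal nodes with $\mu(\va)\ge z$, and define
\begin{equation}\label{eq:estimate}
 \hat\mu\doteq\max\big\{\mu(\va):\ \va\text{ internal},\ V_{U(\mu(\va))}(\mathbf 1)>\beta\big\},\qquad
 \bar r\doteq\max_{\va\text{ internal}}r(\va).
\end{equation}
Lemma~\ref{lem:count} shows that the recursion is finite, and Lemma~\ref{lem:game} shows that the first maximum is over a nonempty set.

\begin{lemma}\label{lem:dual}
At every internal node, $r(\va)\le\omega_t(x,3s)$ and $\sum_iw_i^2\le\sum_iv_iw_i\le s$.
\end{lemma}
\begin{proof}
The objective in \eqref{eq:program} is the maximum of $g(x)-\sum_ih_i(g(x_i)-a_iz_i)$ over $\norm g\le B$, $\norm{\mathbf z}_\infty\le1$ and $\norm{\mathbf z}_2^2\le s$. We may restrict $g$ to the span of $k_x,k_{x_1},\dots,k_{x_t}$. By the minimax theorem, $r(\va)=g(x)$ for such a pair with $g(x_i)=a_iz_i$ for all $i$. The indices with $a_i=1$ contribute at most $s$ to $\sum_i\psi(g(x_i))$. Every other index has $a_i\ge4^5$ and contributes at most $1+\tau(a_i)\le2\tau(a_i)$. The total is at most $s+2c(\va)\le3s$, which proves the first claim.

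Next, $\norm{\mathbf v}_{(s)}\le s$ by \eqref{eq:program}. Let $\Sigma=\sum_iv_iw_i\ge\norm{\mathbf w}_2^2$. If $\Sigma>s$, then $\mathbf z=\sqrt{s/\Sigma}\,\mathbf w$ is admissible in the definition of the norm. This gives $\norm{\mathbf v}_{(s)}\ge\sqrt{s\Sigma}>s$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
The sum of $e^{-2\ell(\va)}$ over all nodes at depth $n$ is at most $4^{-n}$. Consequently, at most $\frac43e^{2\Lambda/q}$ nodes have $c(\va)\le\Lambda$.
\end{lemma}
\begin{proof}
Fix an internal node, $j\ge5$ and $m\ge1$. If there are $j$-crowded sets of size $m$, let $\theta$ be the smallest value of $v_i$ that occurs in any of them. All these sets lie in $\{i:v_i\ge\theta\}$, and $W(\theta)<8^jm$. The corresponding successors therefore satisfy
\[
 \sum_{\vb}e^{-2\ell(\vb)+2\ell(\va)}=\sum_S\prod_{i\in S}\frac{w_i^2}{16^j}\le\frac{(16^{-j}W(\theta))^m}{m!}\le(e2^{-j})^m .
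\]
The sum over $m\ge1$ and $j\ge5$ is at most $(e/16)/(1-e/32)<1/4$. Induction on the depth gives the first claim. The second follows from $\ell\le c/q$.
\end{proof}

Call the step from $\va$ to a successor $\vb$ \emph{confirmed} if $|M_i|\ge b_i$ for every $i$ with $b_i\ne a_i$. Call an internal node \emph{accurate} if $|f(x)-\mu(\va)|\le2400\,r(\va)$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(i)] For every path $\mathbf 1=\va^0,\dots,\va^n$ and every set $J\subseteq\N_n$ of confirmed steps on it,
\[
 G_J\doteq\sum_{l\in J}\big(c(\va^l)-c(\va^{l-1})\big)\le2\ell(\va^n)+\beta .
\]
\item[(ii)] Every internal node is accurate or has a confirmed step to a child.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Part (i).} Fix a path and any $J\subseteq\N_n$. For each coordinate $i$ that is changed by a step in $J$, let $l(i)$ be the last such step. If all steps in $J$ are confirmed, then $|M_i|\ge a_i^{l(i)}$ for these $i$. The increments of $\tau(a_i^l)$ are nonnegative, so coordinate $i$ contributes at most $\tau(a_i^{l(i)})$ to $G_J$. By independence, all steps in $J$ are confirmed with probability at most $e^{-G_J}$. Take a union bound over the pairs of a path and a set with $G_J>2\ell(\va^n)+\beta$. By Lemma~\ref{lem:count}, (i) fails with probability at most $e^{-\beta}\sum_{n\ge1}2^n4^{-n}=e^{-\beta}$.

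\emph{Part (ii), truncated noise.} Fix an internal node and write $r=r(\va)$. Indices with $v_i=0$ have $h_i=0$ and are omitted. Put $T_i=a_i/w_i$, so that
\[
 |h_i|T_i=(r/s)\max\{v_i,1\}.
\]
Let $X_i=h_iM_i$ if $|M_i|<1024\,T_i$, and $X_i=0$ otherwise. By Lemma~\ref{lem:dual}, $\sum_{v_i>1}|X_i|\le1024\,r$. For the indices with $v_i\le1$, we use $\E M_i=0$, $\E M_i^2\le1+2/(q-2)\le2$ and Lemma~\ref{lem:dual} to obtain
\[
 |X_i-\E X_i|\le\frac{2048\,r}s,\qquad
 \sum_{v_i\le1}\V[X_i]\le\frac{2r^2}s,\qquad
 \sum_{v_i\le1}|\E X_i|\le\sum_{v_i\le1}\frac{2|h_i|}{1024\,T_i}\le\frac r{512}.
\]
By Bernstein's inequality, with probability at least $1-2e^{-s}$,
\begin{equation}\label{eq:truncated}
 \Big|\sum_iX_i\Big|\le\Big(1024+2+\frac{4096}3+\frac1{512}\Big)r\le2392\,r .
\end{equation}
There are at most $\frac43e^{s/2}$ internal nodes. Thus \eqref{eq:truncated} holds at all of them except with probability $\frac83e^{-s/2}\le\frac83e^{-\beta}$. Together with (i), the failure probability is at most $4e^{-\beta}=\delta$. We work on the complementary event from now on.

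\emph{Part (ii), outliers.} Suppose that no step from $\va$ to a successor is confirmed. For $j\ge5$, the set $O_j=\{i:|M_i|\ge4^jT_i\}$ then has no $j$-crowded subset. Hence $|\{i\in O_j:v_i\ge\theta\}|\le8^{-j}W(\theta)$ for all $\theta>0$, and
\[
 \sum_{i\in O_j}\max\{v_i,1\}=|O_j|+\int_1^\infty|\{i\in O_j:v_i\ge\theta\}|\,d\theta
 \le8^{-j}\sum_iw_i^2\max\{v_i,1\}\le8^{-j}s .
\]
The last step uses $w_i^2\max\{v_i,1\}=v_iw_i$. It follows that
\[
 \sum_i|h_iM_i-X_i|\le\sum_{j\ge5}4^{j+1}\sum_{i\in O_j}|h_i|T_i\le r\sum_{j\ge5}4^{j+1}8^{-j}=r/4 .
\]
Moreover, $|f(x)-\sum_ih_if(x_i)|\le r$ by \eqref{eq:program}. With \eqref{eq:truncated}, this shows that $\va$ is accurate.

Finally, suppose that the step to a successor $\vb$ is confirmed. Apply (i) with this step alone to get $c(\vb)-c(\va)\le2\ell(\vb)+\beta$. Thus $c(\vb)$ is finite, and $2\ell(\vb)\le c(\vb)/2$ gives $c(\vb)\le2s+2\beta\le3s$. Hence $\vb$ is a child.
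\end{proof}

\begin{lemma}\label{lem:game}
Let $U$ be a set of internal nodes, and let $U^c$ be its complement among the internal nodes.
\begin{itemize}
\item[(i)] $V_\emptyset(\mathbf 1)=0$ and $V_U(\mathbf 1)+V_{U^c}(\mathbf 1)>2\beta$.
\item[(ii)] On the event of Lemma~\ref{lem:event}, if $V_U(\mathbf 1)>\beta$, then $U$ contains an accurate node.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $\ell$ increases along every step, $V_\emptyset=0$. We show by backward induction that
\[
 \Gamma(\va)\doteq V_U(\va)+V_{U^c}(\va)+c(\va)-4\ell(\va)>2\beta .
\]
At a terminal node, $\Gamma(\va)\ge(1-4/q)c(\va)>(1-4/q)s=2\beta$. At an internal node, assume $\va\in U$ by symmetry. If $\va$ has no child, then $V_U(\va)=\infty$. Otherwise, let $\vb$ attain the minimum in \eqref{eq:game} for $U$. Bound $V_U(\va)$ from below by the third entry, and $V_{U^c}(\va)$ by the second entry evaluated at the same $\vb$. Adding the two gives $\Gamma(\va)\ge\Gamma(\vb)>2\beta$. At the root, $c=\ell=0$.

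(ii) Suppose that $U$ contains no accurate node. Descend from the root according to a largest entry of \eqref{eq:game}. Stop at a terminal node or when the first entry is largest. If the second entry is largest, move to a maximizing child. If the third is largest, the current node lies in $U$, so Lemma~\ref{lem:event}(ii) provides a confirmed step to a child. Take this step and add it to $J$. If the descent ends at $\va^n$, then $V_U(\mathbf 1)\le G_J-2\ell(\va^n)\le\beta$ by Lemma~\ref{lem:event}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:game}(i), the set of all internal nodes has value above $\beta$ at the root. The smallest $\mu(\va)$ is therefore admissible in \eqref{eq:estimate}, and $\hat\mu$ is well defined.

Work on the event of Lemma~\ref{lem:event}. The set $U(\hat\mu)$ contains an accurate node, so $\hat\mu\le f(x)+2400\,\bar r$. Let $U'$ be the set of internal nodes with $\mu(\va)>\hat\mu$. It is either empty or equal to $U(z)$ for a candidate $z>\hat\mu$, so $V_{U'}(\mathbf 1)\le\beta$. By Lemma~\ref{lem:game}, its complement contains an accurate node, so $\hat\mu\ge f(x)-2400\,\bar r$. Lemma~\ref{lem:dual} gives $\bar r\le\omega_t(x,3s)$, which proves \eqref{eq:upper}.

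The two counts follow from Lemma~\ref{lem:count} with $\Lambda=s$ and $\Lambda=3s$. The children can also be listed efficiently. For given $j$ and $m$, they correspond to the $m$-subsets of $\{i:v_i>0,\ W(v_i)<8^jm\}$ that satisfy one additive constraint. After sorting the increments of $\tau$, backtracking lists these with polynomial delay. Only $j\le s$ can occur.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:failure}}\label{app:failure}

\begin{proof}
Put $\epsilon=1/D$. Take $A$ with $\tau(A)\le(4+\epsilon)\ln A$, sufficiently large in terms of $D$, and set
\[
 m=\lceil A^{2-\epsilon}\rceil,\qquad \nu=A^{-4-\epsilon},\qquad \delta=A^{-7},\qquad B=Am^D .
\]
Consider the complete $m$-ary tree of depth $2D$, and index the coordinates of $\R^{n_x}$ by its $m^{2D}$ leaves. Each non-root vertex $v$ gives one input $x_v$, the indicator vector of the leaves below or equal to $v$. The target is $x=m^{-1/2}(1,\dots,1)$, and $\X=[0,1]^{n_x}$. For the linear kernel, $f=\boldsymbol\theta^\top(\cdot)$ has norm $\norm{\boldsymbol\theta}_2$. The noise equals $A$ or $-A$ with probability $\nu/2$ each, and is zero otherwise. It lies in $\mathcal T(\tau,1)$ and has $\E|M|^{4+\epsilon}=1$.

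\emph{The modulus.} Let $s=\frac D4\ln\frac1\delta=\frac{7D}4\ln A$, and let $g$ be feasible. Call a non-root vertex heavy if $|g(x_v)|\ge\sqrt m$. Each heavy vertex has cost at least $\ln m\ge\ln A$, so there are fewer than $2D$ of them. Let $S$ consist of the root and the vertices joined to it by a path of heavy vertices. Then $|S|\le2D$, and $S$ contains no leaf. Let $\partial S$ be the set of vertices outside $S$ whose parent is in $S$. By linearity,
\[
 \sqrt m\,g(x)=\sum_{v\in\partial S}g(x_v).
\]
This sum has at most $2Dm$ terms, and none is heavy. The terms with $|g(x_v)|\le1$ contribute at most $\sqrt{2Dms}$. There are at most $s$ others, and each is at most $\sqrt m$. Hence $g(x)\le\sqrt{2Ds}+s\le2s$.

\emph{The optimal bound.} Under $\Prob$, let the coordinates $\theta_l$ be independent and uniform on $\{0,A\}$, and independent of the noise. Then $\norm f\le B$. For a leaf $l$, define two events that concern $\theta_l$ and the noise on the path to $l$:
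\begin{align*}
 E_l^0&:\ \theta_l=0,\ \text{and the noise is $A$ at odd depths and $0$ at even depths};\\
 E_l^1&:\ \theta_l=A,\ \text{and the noise is $0$ at odd depths and $-A$ at even depths}.
\end{align*}
For $b\in\{0,1\}$, let $\mathbb Q^b$ be the average of $\Prob[\,\cdot\mid E_l^b]$ over all leaves. Couple $\mathbb Q^0$ and $\mathbb Q^1$ by using the same leaf and the same values of all other variables. The outputs then coincide, while the values of $f(x)$ differ by $A/\sqrt m$. For any estimate and any $r<A/(2\sqrt m)$, the error therefore exceeds $r$ with probability at least $1/2$ under one of the $\mathbb Q^b$.

The density of $\mathbb Q^b$ with respect to $\Prob$ has second moment equal to the average of $\Prob[E_l^b\cap E_{l'}^b]/(\Prob[E_l^b]\,\Prob[E_{l'}^b])$ over pairs of leaves. This ratio is the reciprocal of the probability of the shared constraints. Two random paths share exactly $j$ non-root vertices with probability at most $m^{-j}$. In that case, at most $\lceil j/2\rceil$ shared constraints have probability $\nu/2$, at most $\lceil j/2\rceil$ have probability $1-\nu\ge1/2$, and at most one concerns $\boldsymbol\theta$. Since $\sqrt{4/\nu}\le2A^{5/2}$ and $\sqrt{4/\nu}/m\le2A^{3\epsilon/2}$, the second moment is at most
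\[
 2\sum_{j=0}^{2D}m^{-j}(4/\nu)^{(j+1)/2}\le4A^{5/2}(2D+1)\,4^DA^3\le A^6 .
\]
By the Cauchy--Schwarz inequality, the error exceeds $r$ with $\Prob$-probability at least $A^{-6}/4>\delta$. The same then holds for some fixed $\boldsymbol\theta$. Thus $\eta_t^*(x,\delta)\ge A/(2\sqrt m)\ge A^{\epsilon/2}/3=\delta^{-1/(14D)}/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}\label{app:variance}

Put $\beta=\ln(4/\delta)$, and write $g_i=g(x_i)$. The first lemma turns the failure of all estimates into a distribution on functions.

\begin{lemma}\label{lem:bayes}
Let $r>0$, and suppose that no randomized estimate has error bound $2r$ at confidence $1-\delta$ over $\mathcal L^2(1)$. Then there is a finitely supported distribution $P$ on $\{g:\norm g\le2B\}$ with $P[g(x)>r]\ge e^{-\beta}$ such that
\begin{equation}\label{eq:entropy}
 \sum_i\E_Q\ln(1+\lambda_ig_i+d_ig_i^2)\le2\KL(Q\|P)+12\sum_id_i
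\end{equation}
for all distributions $Q$ on the support of $P$ and all real $\lambda_i,d_i$ with $\lambda_i^2\le d_i$.
\end{lemma}
\begin{proof}
Round each $y_i$ independently and without bias to a neighboring integer $\tilde y_i$. The variables $\tilde M_i=\tilde y_i-f(x_i)$ are independent, with mean zero and variance at most $2$. Consider randomized rules that map $\tilde{\mathbf y}\in\mathbb Z^t$ to a fixed finite $r$-net of the possible values of $f(x)$. They form a convex set that is compact in the product topology. The probability of an error above $2r$ is affine in the rule, and it is continuous by dominated convergence. By the minimax theorem, there is a finitely supported prior on $f$ and the noise distributions under which this probability exceeds $\delta$ for every rule.

Let $z$ be a posterior median of $f(x)$ given $\tilde{\mathbf y}$. Rounding $z$ to the net is a rule, so $\Prob[|f(x)-z|>r]>\delta$. Draw $f'$ from the posterior, conditionally independently of $f$, and let $P$ be the distribution of $g=f-f'$. By the median property,
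\[
 P[g(x)>r]\ge\tfrac12\max\big\{\Prob[f(x)>z+r],\ \Prob[f'(x)<z-r]\big\}\ge\delta/4 .
\]

With $\tilde M_i'=\tilde y_i-f'(x_i)$, we have $g_i=\tilde M_i'-\tilde M_i$, and the two noise vectors have the same distribution. For $\lambda^2\le d$ and real $u,v$,
\[
 1+\lambda(u-v)+d(u-v)^2\le(1+\lambda u+3du^2)(1-\lambda v+3dv^2),
\]
and all three quadratics are positive. Indeed, with $a=\sqrt d\,|u|$ and $b=\sqrt d\,|v|$, the difference of the two sides is at least
\[
 3(a^2+b^2)-(a+b)^2-ab-3ab(a+b)+9a^2b^2 .
\]
This is nonnegative because $a^2+b^2\ge\frac12(a+b)^2$, $ab\le\frac14(a+b)^2$ and $3ab(a+b)\le9a^2b^2+\frac14(a+b)^2$. The Cauchy--Schwarz inequality and independence given the parameter now yield
\[
 \E_P\prod_i(1+\lambda_ig_i+d_ig_i^2)^{1/2}\le\prod_i(1+6d_i)\le e^{6\sum_id_i}.
\]
Gibbs' principle gives \eqref{eq:entropy}.
\end{proof}

\begin{lemma}[Localization]\label{lem:localize}
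Let $P$ be finitely supported and satisfy \eqref{eq:entropy}. Let $\mathcal E$ be a subset of its support with $P[\mathcal E]\ge e^{-H}$. Then there is a distribution $Q$ on $\mathcal E$ with $\KL(Q\|P)\le2H$ and
\begin{equation}\label{eq:covariance}
 \V_Q\Big[\sum_ih_ig_i\Big]\le C_1\sum_ih_i^2\,(1+\E_Qg_i^2)\quad\text{for all }\vh\in\R^t,\qquad C_1\doteq48000 .
\end{equation}
\end{lemma}
\begin{proof}
We maximize a functional over $Q$ and a family of test functions, and obtain \eqref{eq:covariance} from the second-order condition.

\emph{Test functions.} Let $\mathcal R=\{\pm1,\pm2,\pm4,\dots,\pm2^J\}$, where $2^J$ bounds all $|g_i|$ on $\mathcal E$. Given $g$, let $R_i$ be the unbiased random rounding of $g_i$ to its neighbors in $\mathcal R$. Then $R_i^2\ge1$ and $\E[R_i^2\mid g]\le1+2g_i^2$.

Let $\chi$ be the odd function with $\chi(u)=u$ on $[0,1]$ and $\chi(u)=1+\tanh(u-1)$ for $u\ge1$. It is twice continuously differentiable, with $|\chi|\le2$, $0\le\chi'\le1$ and $|\chi''|\le2$. For $\lambda\in\R$ and $\theta\in\R^{\mathcal R}$, define
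\[
 \varphi(z)\doteq\chi(\lambda z)+\theta_z\quad(z\in\mathcal R),\qquad
 \Pi\doteq\Big(\lambda^4+\sum_{z\in\mathcal R}z^{-4}\sinh^2\theta_z\Big)^{1/2}.
\]
We have $e^{\chi(u)}\le\min\{e^2,1+u+8u^2\}$, $e^{\theta_z}-1\le2|\sinh\theta_z|\le2\Pi z^2$ and $\lambda^2\le\Pi$. Hence $e^{\varphi(z)}\le1+\lambda z+dz^2$ with $d=23\Pi$. By Jensen's inequality and $1+\lambda g_i+2dg_i^2\ge7/8$,
\[
 \E[\varphi(R_i)\mid g]\le\ln(1+\lambda g_i+2dg_i^2+d)\le\ln(1+\lambda g_i+2dg_i^2)+2d .
\]

\emph{The functional.} Give each coordinate its own parameters, with test function $\varphi_i$ and penalty $\Pi_i$. Put $\Phi(g)=\sum_i\E[\varphi_i(R_i)\mid g]$. By \eqref{eq:entropy}, $\E_Q\Phi\le2\KL(Q\|P)+26\cdot23\sum_i\Pi_i$. Therefore
\[
 F\doteq\E_Q\Phi-600\sum_i\Pi_i-4\KL(Q\|P)\le-2\KL(Q\|P)-2\sum_i\Pi_i .
\]
The functional $F$ is continuous, and the penalties are coercive. Thus $F$ attains its maximum over all parameters and all $Q$ on $\mathcal E$. Zero parameters and $Q=P[\,\cdot\mid\mathcal E]$ give $F\ge-4H$. A maximizer, which we now fix, hence has $\KL(Q\|P)\le2H$.

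\emph{Curvature of the penalty.} Fix $i$ and drop the index from its parameters. Consider the curve
\[
 \lambda(\epsilon)=\lambda+\epsilon,\qquad \theta_z(\epsilon)=\theta_z+\epsilon z+\chi(\lambda z)-\chi((\lambda+\epsilon)z),
\]
which replaces $\varphi(z)$ by $\varphi(z)+\epsilon z$. With dots denoting derivatives at $\epsilon=0$, we claim that
\begin{equation}\label{eq:curvature}
 \ddot\Pi\le10\,\E_QR_i^2 .
\end{equation}
If $\Pi=0$, then $\Pi(\epsilon)=\epsilon^2$ for small $\epsilon$, and the claim holds. If $\Pi>0$, the first-order condition in $\theta_z$ reads
\[
 Q[R_i=z]=300\,z^{-4}\sinh(2\theta_z)/\Pi .
\]
Thus $\theta_z\ge0$ and $\sum_zz^{-2}\sinh(2\theta_z)=\Pi\,\E_QR_i^2/300$. Next, $|\dot\theta_z|\le|z|$ and $|\ddot\theta_z|\le2z^2$, and both vanish if $|\lambda z|\le1$. The second derivative of $\sinh^2\theta_z$ is
\[
 2\cosh(2\theta_z)\dot\theta_z^2+\sinh(2\theta_z)\ddot\theta_z\le z^2\big(2+4\sinh(2\theta_z)\big).
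\]
As $\mathcal R$ is dyadic, $\sum_{|\lambda z|>1}z^{-2}\le\frac83\lambda^2$. Altogether,
\[
 2\Pi\ddot\Pi\le\frac{d^2}{d\epsilon^2}\Pi^2\Big|_{\epsilon=0}
 \le12\lambda^2+\sum_{|\lambda z|>1}\frac{2+4\sinh(2\theta_z)}{z^2}
 \le18\Pi+\frac{\Pi\,\E_QR_i^2}{75},
\]
which proves \eqref{eq:curvature}.

\emph{The second-order condition.} By Gibbs' principle, the maximizing parameters also maximize
\[
 4\ln\sum_{g\in\mathcal E}P[g]\,e^{\Phi(g)/4}-600\sum_i\Pi_i ,
\]
and $Q$ is proportional to $e^{\Phi/4}P$ on $\mathcal E$. Move the $i$-th parameters along their curve by $\epsilon h_i$. Since the rounding is unbiased, this adds exactly $\epsilon\sum_ih_ig_i$ to $\Phi$. The second derivative at $\epsilon=0$ is nonpositive, so
\[
 \tfrac14\V_Q\Big[\sum_ih_ig_i\Big]\le600\sum_ih_i^2\ddot\Pi_i\le12000\sum_ih_i^2(1+\E_Qg_i^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
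Let $c_0=1/(40C_1)$ and $I=\{i:\kappa_i>c_0\}$, so that $|I|=N_t$. Put $r=2\omega_t(x,C_0(\beta+N_t))>0$, where $C_0$ is fixed at the end. Suppose that the claim fails, and take $P$ from Lemma~\ref{lem:bayes}.

\emph{Step 1: inputs of high leverage.} For $i\in I$, let $n_i=\lceil\ln(1+g_i^2)\rceil$. Apply \eqref{eq:entropy} to $Q_0=P[\,\cdot\mid g(x)>r]$, with $\lambda_i=0$, and with $d_i=1$ on $I$ and $d_i=0$ elsewhere. This gives $\E_{Q_0}\sum_In_i\le2\beta+13N_t$. With $Q_0$-probability at least $1/2$, we therefore have $\sum_In_i\le\Lambda\doteq4\beta+26N_t$. At most $2^{\Lambda+N_t}$ vectors of nonnegative integers satisfy this inequality. Fixing the most likely one yields a set $\mathcal E\subseteq\{g:g(x)>r\}$ such that, with $H\doteq27(\beta+N_t)$,
\begin{equation}\label{eq:highlev}
 P[\mathcal E]\ge e^{-H},\qquad \sum_{i\in I}\max_{g\in\mathcal E}\ln(1+g_i^2)\le H .
\end{equation}
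Take $Q$ from Lemma~\ref{lem:localize}, and put
\[
 m_i=\E_Qg_i,\qquad u_i=1+\E_Qg_i^2,\qquad \bar u=120e,\qquad \xi_i=\max\{\ln(u_i/\bar u),0\}.
\]
Split $\{i:\xi_i>0\}$ into the set $S_1$ on which $\V_Q[g_i]\le u_i/10$ and the remainder $S_2$.

\emph{Step 2: concentrated coordinates.} For $i\in S_1$, we have $m_i^2\ge0.8u_i$. By Chebyshev's inequality, $g_i^2\ge m_i^2/4\ge u_i/5$ with probability at least $1/2$. Hence
\[
 \E_Q\ln(1+g_i^2/24)\ge\tfrac12\ln(u_i/120)=\tfrac12(\xi_i+1).
\]
Apply \eqref{eq:entropy} with $\lambda_i=0$, and with $d_i=1/24$ on $S_1$ and zero elsewhere. This gives $\sum_{S_1}\xi_i\le8H$.

\emph{Step 3: fluctuating coordinates.} Let $\mathbf G=B^2\mathbf K_t$ and $\mathbf D_{\boldsymbol\xi}=\mathrm{diag}(e^{\xi_j})$. Define $\kappa_i(\boldsymbol\xi)=[\mathbf G(\mathbf G+\mathbf D_{\boldsymbol\xi})^{-1}]_{ii}$, so that $\kappa_i(\mathbf 0)=\kappa_i$. Minimizing a quadratic shows that
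\[
 \min_{\vh}\ B^2\Big\lVert k_{x_i}-\sum_jh_jk_{x_j}\Big\rVert^2+\sum_je^{\xi_j}h_j^2
 =\big[\mathbf G-\mathbf G(\mathbf G+\mathbf D_{\boldsymbol\xi})^{-1}\mathbf G\big]_{ii}=e^{\xi_i}\kappa_i(\boldsymbol\xi).
\]
In particular, $\kappa_i(\boldsymbol\xi)\ge0$. For the minimizer, write $g_i=\langle g,k_{x_i}-\sum_jh_jk_{x_j}\rangle+\sum_jh_jg_j$. Using $\norm g\le2B$, \eqref{eq:covariance} and $u_j\le\bar ue^{\xi_j}$, we obtain
\[
 \V_Q[g_i]\le8B^2\Big\lVert k_{x_i}-\sum_jh_jk_{x_j}\Big\rVert^2+2C_1\sum_ju_jh_j^2\le2C_1\bar u\,e^{\xi_i}\kappa_i(\boldsymbol\xi).
\]
For $i\in S_2$, we have $\bar ue^{\xi_i}=u_i$, and so $\kappa_i(\boldsymbol\xi)\ge1/(20C_1)$.

Now consider the function $\boldsymbol\xi\mapsto\ln\det(\mathbf I_t+\mathbf D_{\boldsymbol\xi}^{-1}\mathbf G)$. Expansion in principal minors writes it as $\ln\sum_{S\subseteq\N_t}\det(\mathbf G_{SS})e^{-\sum_S\xi_j}$, so it is convex. Its $i$-th partial derivative is $-\kappa_i(\boldsymbol\xi)$. Monotonicity of the gradient gives $\sum_i\kappa_i(\boldsymbol\xi)\xi_i\le\sum_i\kappa_i\xi_i$. Together with \eqref{eq:highlev}, this yields
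\[
 \sum_{S_2}\xi_i\le20C_1\sum_i\kappa_i\xi_i\le20C_1\Big(c_0\sum_i\xi_i+\sum_I\xi_i\Big)\le\frac12\sum_i\xi_i+20C_1H .
\]
Combining this with Step~2, we obtain $\sum_i\xi_i\le(16+40C_1)H$.

\emph{Step 4: the mean is feasible.} If $\xi_i\ge1$, then $\ln(1+m_i^2)\le\ln u_i\le(1+\ln\bar u)\xi_i$. If $\xi_i<1$, then $u_i+12\le900$. For the latter indices, take $\lambda_i=m_i/1800$ and $d_i=\lambda_i^2$ in \eqref{eq:entropy}, and take zero for all others. Since $\ln(1+v+v^2)\ge-\ln(1-v+v^2)\ge v-v^2$ for all real $v$,
\[
 \sum_{\xi_i<1}\frac{m_i^2}{3600}\le\sum_{\xi_i<1}\big(\lambda_im_i-\lambda_i^2(u_i+12)\big)\le4H .
\]
Hence $\sum_i\ln(1+m_i^2)$ is at most a universal multiple of $H$. For $\tau(u)=2\ln u$, we have $\psi(u)\le2\ln(1+u^2)$. We can thus fix a universal $C_0$ such that $\sum_i\psi(m_i/2)\le C_0(\beta+N_t)$.

The function $\bar g=\frac12\E_Qg$ has norm at most $B$, so it is feasible for $\omega_t(x,C_0(\beta+N_t))=r/2$. But $g(x)>r$ on $\mathcal E$, and therefore $\bar g(x)>r/2$. This contradiction completes the proof.
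\end{proof}

\end{document}
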